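\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,adjustbox,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\hJ}{\hat J}

\title{Federated Q-Learning: Minimax Regret with the\\ Optimal Number of Communication Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study federated reinforcement learning in tabular episodic Markov decision processes with $S$ states, $A$ actions, horizon $H$ and adversarial initial states, where $M$ agents each run for $T$ steps and communicate through a server. The best known bound on the number of communication rounds that suffice for a linear regret speedup is of order $HSA\log T$. We propose a model-free algorithm, FedQ-Shaping, that attains the minimax regret $\tilde O(\sqrt{H^2SAMT})$ after a polynomial burn-in with $O(S\log\log M)$ rounds in expectation, whatever the values of $T$, $H$ and $A$. It exchanges $O(MHSA\log(MT))$ scalars in total. More generally, $O(SL)$ rounds bring its regret within a factor $\tilde O(M^{2^{-L-1}})$ of the minimax rate. We prove that when $H\ge 2L+1$, every algorithm needs $\Omega(SL)$ rounds to do better. The algorithm combines a reference value function on which the agents agree by randomized rounding, local $Q$-learning on the shaped rewards, and an exploration bonus that pays in advance for later pessimism.
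\end{abstract}

\section{Introduction}

In federated learning \citep{mcmahan17}, many clients train a common model through a server while their data stay local. Federated reinforcement learning (RL) applies this principle to sequential decision making. Its goal is a \emph{linear speedup}: $M$ agents running for $T$ steps each should suffer no more total regret than one agent running for $MT$ steps. In a tabular episodic Markov decision process (MDP), this benchmark is $\tilde\Theta(\sqrt{H^2SAMT})$ \citep{jin18,zhang20,domingues21}.

\citet{zheng24} showed that a model-free algorithm can have a linear speedup with logarithmic communication. Their FedQ-Bernstein has regret $\tilde O(\sqrt{H^3SAMT})$ and uses $O(MH^3SA\log T)$ communication rounds. \citet{zheng25} reached the minimax regret with fewer rounds, and \citet{zhang25} reduced the burn-in. The model-based algorithm of \citet{labbi25} needs only $O(HSA\log T)$ rounds for large $T$. In all these algorithms, \emph{the agents follow one deterministic policy from one round to the next}. Each policy change then costs a round, and $\Omega(HSA\log\log T)$ changes are unavoidable \citep{qiao22}. This does not settle how much communication is needed, because an agent can also change its policy on its own.\footnote{Appendix~\ref{app:related} reviews further work and the origins of the ideas that we use.} We therefore ask:
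\begin{center}
\textit{How many communication rounds does minimax regret require in federated RL,\\ and can a model-free algorithm achieve this number?}
\end{center}
We show that the answer is $\Theta(S\log\log M)$, under the conditions given in Sections~\ref{sec:results} and~\ref{sec:lower}, and that a model-free algorithm achieves it. Our contributions are the following.

\begin{itemize}[topsep=0pt,leftmargin=*]
\item \textbf{Algorithmic Design.} In FedQ-Shaping the server never computes a policy. It pools only the visit counts and next-state averages of one reference function. Each agent turns them into shaped rewards, and propagates these through the $H$ steps by its own $Q$-learning.

\item \textbf{Performance Guarantees.} For a parameter $L$ of order at most $\log\log M$, the algorithm uses at most $11SL$ rounds in expectation, and its regret is $\tilde O(M^{2^{-L-1}}\sqrt{H^2SAMT})$ for large $T$. Conversely, $SL/24$ rounds force regret $\Omega(M^{2^{-L-1}}\sqrt{H^2SAMT})$. With a fixed initial state, the factor $S$ disappears from both round bounds. The total communication is linear in each of $M,H,S,A$, and is optimal up to logarithms for bounded $A$. The price is a larger burn-in than in earlier work. Table~\ref{tab:comp} gives a comparison.

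\item \textbf{Technical Novelty.} Between two rounds, a visit count may grow by an arbitrary factor, so the usual doubling arguments fail. We instead show that, along the optimal policy, the exploration bonus of each stage dominates the estimation penalty of the next stage (Lemma~\ref{lem:pay}). This holds however the adversary distributes the initial states among the agents.
\end{itemize}

\begin{table}[t]
\caption{Comparison of Related Algorithms}\label{tab:comp}
\begin{center}
\adjustbox{max width=\linewidth}{
\begin{tabular}{lccc}
\toprule
Algorithm (Reference) & Regret & Rounds & Communication cost\\
\midrule
Fed-UCBVI, model-based \citep{labbi25} & $\tilde O(\sqrt{H^2SAMT})$ & $O(HSA\log T)$ & $O(MH^2S^2A^2\log T)$\\
FedQ-Bernstein \citep{zheng24} & $\tilde O(\sqrt{H^3SAMT})$ & $O(MH^3SA\log T)$ & $O(M^2H^4S^2A\log T)$\\
FedQ-Advantage \citep{zheng25} & $\tilde O(\sqrt{H^2SAMT})$ & $O(f_MH^2SA\log H\log T)$ & $O(f_MMH^3S^2A\log H\log T)$\\
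FedQ-EarlySettled-LowCost \citep{zhang25} & $\tilde O(\sqrt{H^2SAMT})$ & $O(MH^3SA\log T)$ & $O(M^2H^4S^2A\log T)$\\
FedQ-Shaping (\textbf{this work}) & $\tilde O(\sqrt{H^2SAMT})$ & $O(S\log\log M)$ & $O(MHSA\log(MT))$\\
\midrule
Lower bounds (\textbf{this work}) & & $\Omega(S\log\log M)$ & $\tilde\Omega(MHS)$ bits\\
\bottomrule
\end{tabular}}
\end{center}
{\footnotesize Only the leading terms for large $T$ are shown. The factor $f_M$ is $M$ for synchronized agents and $1$ if agents may wait for one another. Our communication bounds are in expectation.}
\end{table}

\section{Background and Problem Formulation}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, denote indicators by $\ind[\cdot]$, and set $0/0=0$. The largest power of two not exceeding $n$ is $\lfloor n\rfloor_2$, with $\lfloor0\rfloor_2=0$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides logarithmic factors.

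\subsection{Preliminaries}
\textbf{Tabular Episodic MDP.} The MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, and $H$ steps per episode. Each triple $z=(x,a,h)\in\mathcal S\times\mathcal A\times[H]$ has an unknown deterministic reward $r(z)\in[0,1]$ and an unknown next-state distribution. For a sequence $g=(g_h)_h$ of functions on $\mathcal S$, let $\Pb_zg$ and $\Vb_zg$ be the mean and variance of $g_{h+1}$ under this distribution.

\textbf{Policies and Value Functions.} A policy $\pi$ assigns a distribution over actions to each pair $(x,h)$. Its expected return from $(x,h)$ is $V^\pi_h(x)$. The optimal values satisfy
\[
Q^\star(z)=r(z)+\Pb_zV^\star,\qquad V^\star_h(x)=\max_aQ^\star(x,a,h),\qquad V^\star_{H+1}=0 .
\]
Fix a deterministic policy $\pi^\star$ that is greedy for $Q^\star$. Let $d^\pi_x(z)$ be the probability that $\pi$ visits $z$ from the initial state $x$, and write $\langle d,f\rangle=\sum_zd(z)f(z)$.

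\textbf{Reward Shaping.} A \emph{reference function} $R=(R_h)_h$ with $R_{H+1}=0$ defines the \emph{shaped reward} $\rho(z)=r(z)+\Pb_zR-R_h(x)$ \citep{ng99}. By telescoping, every policy satisfies
\begin{equation}\label{eq:shape}
\E_\pi\Big[\sum_{h'=h}^H\rho(x_{h'},a_{h'},h')\,\Big|\,x_h=x\Big]=V_h^\pi(x)-R_h(x).
\end{equation}

\subsection{The Federated RL Framework}
We use the framework of \citet{zheng24}. There are a server, $M$ agents and $J$ time slots, and $T=HJ$ is known. In slot $j$, agent $m$ sees an initial state $x_1^{m,j}$, chooses a policy $\pi^{m,j}$, and plays one episode in its own copy of the MDP. An adversary who knows the history before the slot picks the initial states from a set of known size $S_1$. The unrestricted case is $S_1=S$, and a fixed initial state is $S_1=1$. The regret is
\[
\Reg(T)=\sum_{m=1}^M\sum_{j=1}^J\big(V_1^\star-V_1^{\pi^{m,j}}\big)(x_1^{m,j}).
\]
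Between slots, any agent or the server may call a \emph{communication round}. No messages are sent outside rounds. We write $K$ for the number of rounds and $\hJ=MJ$ for the number of episodes. The \emph{communication cost} is the total number of scalars sent, where a broadcast counts once for each agent.

\section{Algorithm Design}

\subsection{The FedQ-Shaping Algorithm}\label{sec:alg}
The inputs are $p\in(0,1)$ and an integer $1\le L\le\lceil\log_2\log_2(4M)\rceil$. We assume $J\ge MS_1$. Otherwise the agents play arbitrarily and never communicate, and the regret is at most $M^2HS_1$.

\textbf{Parameters.} Let $\iota=\lceil C_0\log(2SAMT/p)\rceil$ for a large absolute constant $C_0$. The accuracy parameters are
\[
\beta=(\iota LMS_1SAH^3)^{-1/2},\qquad D=\lceil SH/S_1\rceil,\qquad \mu=\frac{\beta}{2D},\qquad U=\frac{50H^6SA\iota}{\mu^2}.
\]
For each \emph{level} $\ell\in\{0,\dots,L\}$, let $\ell^+=\min\{\ell+1,L\}$ and
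\begin{gather*}
\tau_\ell=M^{-2^{-\ell}},\qquad \Gamma=\frac1{\tau_L},\qquad n_\ell=M\Big\lceil\frac{\Gamma\tau_\ell J}{S_1}\Big\rceil,\qquad \gamma=\sqrt{\frac{H\Gamma\hJ}{SA\iota}}+16M^{3/2}\beta U,\\
\lambda_\ell=\gamma\tau_\ell,\quad \nu_\ell=\frac{\lambda_\ell}{16\beta},\quad \psi_\ell(n)=\frac{\lambda_\ell}{n+\nu_\ell},\quad \omega_\ell=\frac{32\iota\,n_{\ell^+}}{n_\ell},\quad \kappa_\ell=(20+16\omega_\ell)\beta .
\end{gather*}
Here $n_\ell$ will be a stage length, $\psi_\ell$ a confidence width, $\omega_\ell$ a bonus weight and $\kappa_\ell$ a bound on rewards. All local updates below are made at the end of an episode, from the values held at its start.

\textbf{Local Calibration.} Each agent keeps its own estimate $q(z)$, initially $0$, and width $w(z)$, initially $H$. Put $v_h(x)=\max_aq(x,a,h)$, $w_h(x)=\max_aw(x,a,h)$ and $v_{H+1}=w_{H+1}=0$. The pair $(x,h)$ is \emph{settled} for the agent if $w_h(x)\le\mu_h:=\mu(H+1-h)/H$.

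At an unsettled pair, the agent takes an action of largest width. If this is its $n$-th visit to $z=(x,a,h)$ and the next state is $x'$, it sets $\alpha_n=\frac{H+1}{H+n}$ and
\begin{equation}\label{eq:calib}
\begin{aligned}
q(z)&\leftarrow(1-\alpha_n)q(z)+\alpha_n\big(r(z)+v_{h+1}(x')\big),\\
w(z)&\leftarrow(1-\alpha_n)w(z)+\alpha_n\big(w_{h+1}(x')+\sqrt{H^3\iota/n}\big).
\end{aligned}
\end{equation}
At a settled pair, $q$ and $w$ are frozen. Every action has been tried there, so its reward is known. We call $z=(x,a,h)$ a \emph{candidate} if $(x,h)$ is settled and $q(z)\ge v_h(x)-2\mu$.

\textbf{Agreement on a Reference Function.} In an initial round, the server broadcasts independent uniform shifts $u_{x,h}\in\{0,\dots,D-1\}$. The \emph{grid} of $(x,h)$ is $\mu(u_{x,h}+D\mathbb Z)$, which has spacing $\beta/2$. Let $\rd$ denote rounding down to this grid. Agent $m$'s reference $R^m_h(x)$ is the value announced by the server if there is one, and $\rd(v_h(x))$ otherwise. Also $R^m_{H+1}=0$.

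A settled value $v_h(x)$ is \emph{ambiguous} if its distance to the grid is at most $\mu$. An agent that settles $(x,h)$ with an ambiguous value calls a round, unless a value has already been announced. All agents that have settled $(x,h)$ then send their rounded values and say whether they are ambiguous. The server announces one of them, choosing an unambiguous one if possible.

\textbf{Event-Triggered Synchronization.} The episodes that start from a given state $x$, over all agents, are divided into consecutive \emph{stages} $i=0,1,\dots$. Stage $i$ and its episodes have level $\min\{i,L\}$. After an episode of level $\ell$ from $x$, the agent tosses a coin and calls a round with probability $1/n_\ell$, naming $x$. Every agent then reports how many episodes it has played in the current stage of $x$. If the total is at least $n_\ell$, the server declares that this stage has ended.

\textbf{Server-side Information Aggregation.} Agent $m$ keeps its total number $n^m(z)$ of visits to $z$, and the sum $y^m(z)$ of the values $R^m_{h+1}(x')$ recorded at those visits. All parties hold public tables $N(z)$ and $Y(z)$, initially zero. In every round, agent $m$ reports each count $n^m(z)$ that exceeds twice its last reported value (initially zero), by sending the increment. If the sum of the latest reported counts of $z$ exceeds $2N(z)$, the server \emph{refreshes} $z$: it polls all agents and broadcasts
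\[
N(z)\leftarrow\sum_mn^m(z),\qquad Y(z)\leftarrow\sum_my^m(z).
\]
Consequently, right after every round, the true count $\bar N(z)=\sum_mn^m(z)$ satisfies
\begin{equation}\label{eq:fresh}
\bar N(z)/4\le N(z)\le\bar N(z).
\end{equation}

\textbf{Local Policy Updating.} Each agent divides its own episodes of level $\ell$ into consecutive \emph{blocks}. A block ends when it has $n_\ell/M$ episodes or when a round takes place. Before an episode of level $\ell$, let $c(z)$ be the number of visits to $z$ so far in the current block. The bonus is
\begin{equation}\label{eq:bonus}
b(z)=\omega_\ell\,\psi_{\ell^+}\big(N(z)+M\lfloor c(z)\rfloor_2\big).
\end{equation}
If $\ell\ge1$, let $(\tilde n(z),\tilde y(z))=(N(z),Y(z))$. If $\ell=0$, let $\tilde n(z)=\lfloor n^m(z)\rfloor_2$ and let $\tilde y(z)$ be the value of $y^m(z)$ after that many visits. For a candidate $z$, let $\hat\rho(z)$ be the projection of $r(z)+\tilde y(z)/\tilde n(z)-R_h^m(x)$ onto $[-4\beta,4\beta]$, and put
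\begin{equation}\label{eq:f}
f(z)=\begin{cases}\hat\rho(z)+\psi_0(\tilde n(z))+b(z),&\ell=0,\\ \hat\rho(z)-\psi_\ell(\tilde n(z))+b(z),&\ell\ge1.\end{cases}
\end{equation}
Since $\psi_\ell\le16\beta$, we have $|f|\le\kappa_\ell$.

These rewards define a \emph{surrogate MDP} on $\mathcal S\cup\{\dagger\}$. A candidate has reward $f(z)$ and its true transition. Every other action at a settled pair is a copy of a fixed candidate of that pair. At unsettled pairs and at $\dagger$, every action has reward $\kappa_\ell$ and leads to $\dagger$.

For each level, the agent runs a copy of UCB-H, the $Q$-learning algorithm of \citet{jin18}, on the surrogate MDP with rewards mapped affinely from $[-\kappa_\ell,\kappa_\ell]$ to $[0,1]$. The copy is restarted whenever its surrogate MDP changes. At settled pairs, the agent plays the candidate chosen by the copy. The copy is fed the real trajectory up to the first unsettled pair, followed by $\dagger$. Algorithms~\ref{alg:server} and~\ref{alg:agent} summarize the protocol.

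\begin{algorithm}[ht]
\caption{FedQ-Shaping (Central Server)}\label{alg:server}
\begin{algorithmic}[1]
\STATE Draw and broadcast the shifts $u_{x,h}$.
\FOR{each slot after which some agent calls a round}
\STATE Announce a reference value for each pair named as ambiguous.
\STATE For each initial state named, end its stage if it has at least $n_\ell$ episodes.
\STATE Collect the count reports and refresh the public tables where required.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{FedQ-Shaping (Agent $m$ in one slot)}\label{alg:agent}
\begin{algorithmic}[1]
\STATE Observe the initial state and look up its level $\ell$.
\STATE Form the surrogate MDP from \eqref{eq:f}. If it has changed, restart copy $\ell$ of UCB-H.
\STATE Play an episode, following copy $\ell$ at settled pairs and the largest width elsewhere.
\STATE Update copy $\ell$, the calibration \eqref{eq:calib}, and the statistics $n^m,y^m,c$.
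\STATE Call a round with probability $1/n_\ell$, and for each new unannounced ambiguous value.
\STATE If anyone has called a round, take part in it and end all current blocks.
\end{algorithmic}
\end{algorithm}

\subsection{Intuition behind the Algorithm Design}
\textbf{Shared Estimation and Local Planning.} By \eqref{eq:shape}, shaping does not change the regret. If $R$ is within $\beta$ of $V^\star$, near-optimal actions have shaped rewards of size $O(\beta)$. Learning alone costs the agents a factor $\sqrt M$ in regret, which is harmless on rewards of size $\beta\ll M^{-1/2}$. Hence only the one-step means $\Pb_zR$ have to be pooled. For this, all agents must use exactly the same $R$. Randomized rounding achieves this without communication at all but $O(S_1)$ pairs.

\textbf{Paying in Advance for Pessimism.} From level $1$ on, the estimates in \eqref{eq:f} are pessimistic, so their widths matter only along $\pi^\star$. The bonus \eqref{eq:bonus} is the width that the next stage would face if all agents explored as this one does, multiplied by the relative length of that stage. Along $\pi^\star$, the bonuses therefore cancel the later widths. The relation $\tau_{\ell+1}^2=\tau_\ell$ makes the bonuses collected at all levels have the same order, and it takes $\tau$ from $1/M$ to a constant in $\log\log M$ levels.

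\section{Performance Guarantees}\label{sec:results}
\begin{theorem}[Regret Upper Bound for FedQ-Shaping]\label{thm:regret}
Let $p\in(0,1)$ and $1\le L\le\lceil\log_2\log_2(4M)\rceil$. For every MDP and every adversary, with probability at least $1-p$,
\[
\Reg(T)\le O\Big(L\iota^{5/2}M^{2^{-L-1}}\sqrt{H^2SAMT}\Big)+\tilde O\Big(M^2H^{12}S^3A^{5/2}(S/S_1)^{3/2}\Big).
\]
\end{theorem}
For the largest $L$ we have $M^{2^{-L-1}}\le\sqrt2$, so the first term is the minimax rate up to logarithms. For $S_1=S$, it dominates once $T\ge\tilde\Omega(M^3H^{22}S^5A^4)$. This burn-in is larger than those of \citet{zheng24} and \citet{zhang25}, which are linear in $M$, and our logarithmic factor is larger too. We claim no improvement in regret for shorter horizons. Since $T$ is known, their algorithms can be run there instead.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:regret}]
\textbf{Step 1} shows that each agent meets an unsettled pair in at most $U$ episodes, that all agents use the same reference, and that $\psi_\ell$ bounds the error of $\hat\rho$ up to a variance term. \textbf{Step 2} compares each policy with $\pi^\star$ in the surrogate MDP. The widths along $\pi^\star$ cancel against earlier bonuses. What remains is the regret of UCB-H on small rewards, the variance terms, and the collected bonuses. Appendix~\ref{app:regret} gives the full proof.
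\end{proof}

\begin{theorem}[Communication Cost]\label{thm:comm}
For every MDP and every adversary, FedQ-Shaping satisfies $\E[K]\le11S_1L$, and its expected communication cost is
\[
O\big(MHSA\min\{\log(2MT),\,S_1L\}\big).
\]
Each round consists of $O(1)$ exchanges, and each scalar is an integer of $O(\iota)$ bits. Each agent stores $O(LHSA)$ numbers, and the server stores $O(HSA)$.
\end{theorem}
Thus both the number of rounds and the number of scalars stay bounded as $T\to\infty$. Up to logarithms, the communication cost is smaller than that of \citet{zheng24} by a factor $MH^3S$, and smaller than that of \citet{zheng25} by a factor of at least $H^2S$. The proof is in Appendix~\ref{app:comm}.

\section{Matching Lower Bounds}\label{sec:lower}
The next two results hold for all algorithms. These may be model-based, use shared randomness, adapt locally, and call rounds on the basis of local data. The first result allows unlimited communication within a round.

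\begin{theorem}[Lower Bound on Communication Rounds]\label{thm:lower}
Let $S\ge3$, $A\ge2$, $J\ge8MSAH$, and let $L$ be an integer with $1\le L\le\log_2\log_2M$ and $H\ge2L+1$. Suppose that an algorithm has $\E[K]\le S_1L/24$ on every instance. Then there are an MDP and a fixed sequence of initial states on which
\[
\E[\Reg(T)]\ge10^{-4}\,M^{2^{-L-1}}\sqrt{H^2SAMT}.
\]
\end{theorem}
This matches Theorems~\ref{thm:regret} and~\ref{thm:comm} up to a constant factor in the rounds and logarithmic factors in the regret. In particular, let $M\ge16$ and $H\ge1+\log_2\log_2M$, and take $L=\lfloor\frac12\log_2\log_2M\rfloor$. Then $M^{2^{-L-1}}\ge2^{\sqrt{\log_2M}/2}$. When $SAT$ is polynomial in $M$, this exceeds every fixed power of $\log(SAMT)$ as $M$ grows. In that regime, and past the burn-in, minimax regret up to logarithms takes $\Theta(S_1\log\log M)$ rounds.

\begin{theorem}[Lower Bound on Communication Cost]\label{thm:bits}
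There is an absolute constant $c_0>0$ with the following property. Let $S,H\ge3$, $A\ge2$ and $J\ge SH$, and let messages be nonempty binary strings. Suppose that $\E[\Reg(T)]\le c_0\sqrt{M/A}\sqrt{H^2SAMT}$ on every instance. Then, on some instance, the expected number of bits sent is at least
$\frac M2\big(\frac{SH}{720\log(9J)}-1\big)$.
\end{theorem}
Hence, for bounded $A$ and $M$ above a polylogarithmic threshold, the communication cost of FedQ-Shaping is also optimal up to logarithms. Both theorems are proved in Appendix~\ref{app:lower}.

\section{Conclusion}
We have determined the trade-off between regret and communication rounds in federated tabular RL, and attained it with a model-free algorithm whose total communication is $\tilde O(MHSA)$. Our results leave open whether the optimal number of rounds is compatible with a burn-in that is linear in $M$, or with total communication $\tilde O(MHS)$ for large $A$.

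\appendix
\section{Related Works}\label{app:related}
\textbf{Single-agent episodic MDPs.} The learning rate in \eqref{eq:calib} and its analysis are due to \citet{jin18}. Freezing a reference function to reduce variance comes from \citet{zhang20}, and freezing it when a confidence width is small comes from \citet{li21}. Giving unsettled pairs the largest reward is the device of R-max \citep{brafman02}. That pessimism requires coverage only of the optimal policy is a principle of offline RL \citep{rashidinejad21}. Our bonus of order $1/n$ is related to inverse gap weighting and log-barrier exploration \citep{simchi22,hu26}.

\textbf{Federated and distributed RL.} The closest works are those in Table~\ref{tab:comp}. \citet{labbi25} multiply local counts by $M$ to decide when to communicate. We use such extrapolated counts in the bonus, in the spirit of batch Bayesian optimization \citep{desautels14}. \citet{liang26} treat linear function approximation, and \citet{salgia24} study the communication complexity of federated $Q$-learning with a generative model. Rounding to a randomly shifted grid, so that independent estimates coincide, is taken from replicable learning \citep{impagliazzo22}.

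\textbf{RL with low switching cost and batched RL.} \citet{bai19} and \citet{qiao22} limit the number of policy changes. For a fixed initial state, \citet{zhang22} obtain minimax regret with $O(H+\log\log T)$ batches by a model-based method, and prove a nearly matching lower bound. These lower bounds do not apply to our agents, who change their policies locally. Doubly exponential stage lengths go back to batched bandits \citep{cesa13,gao19}.

\textbf{Federated/distributed bandits.} \citet{wang20} use an initial phase without communication to make the cost independent of $T$, which is the role of our level $0$. \citet{tao19} and \citet{karpov24} prove round lower bounds for locally adaptive agents, for best-arm identification and gap-dependent regret respectively. Our lower bound shares with the latter the idea of looking at the pooled past together with one agent's recent data. Theorem~\ref{thm:bits} is a standard information argument, analogous to the bound of \citet{amani23} for linear bandits.

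\section{Auxiliary Lemmas}
We number all episodes $t=1,\dots,\hJ$ by slot first and agent second. For a fixed $z$, the next states after the successive visits to $z$ form an initial part of an i.i.d.\ sequence. The same holds for the visits of a single agent.

An event holds \emph{with high probability} if it fails with probability at most $(2SAMT)^{O(1)}e^{-\iota}$. We use a bounded number of such events, and choose $C_0$ so that all of them hold with probability at least $1-p/(SH)$.

\begin{lemma}[{\citealp[Lemma 4.1]{jin18}}]\label{lem:rate}
Let $\theta_n^i=\alpha_i\prod_{k=i+1}^n(1-\alpha_k)$. For all $n\ge1$, we have $\sum_{i\le n}\theta_n^i=1$, $\sum_{i\le n}(\theta_n^i)^2\le2H/n$ and $1/\sqrt n\le\sum_{i\le n}\theta_n^i/\sqrt i\le2/\sqrt n$. For all $i\ge1$, we have $\sum_{n\ge i}\theta_n^i=1+1/H$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1]{jin18}}]\label{lem:ucbh}
Consider an MDP with $S'$ states, $A$ actions, horizon $H$, deterministic rewards in $[0,1]$ and adversarial initial states. Run UCB-H with bonus $c\sqrt{H^3\iota/n}$ at the $n$-th visit, for a suitable absolute constant $c$. For each $k$, with probability at least $1-S'AHke^{-\iota}$, its regret in the first $k$ episodes is $O(\sqrt{H^5S'Ak\iota})$.
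\end{lemma}

\begin{lemma}\label{lem:mult}
Let $X_t\in[0,B]$ be a finite adapted sequence, and let $\bar X_t$ be the conditional mean of $X_t$ given the past. With probability at least $1-2e^{-\iota}$, both $\sum_tX_t\le2\sum_t\bar X_t+B\iota$ and $\sum_t\bar X_t\le2\sum_tX_t+2B\iota$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^s\le1+2s$ and $e^{-s}\le1-s/2$. Hence $\exp(\sum_t(X_t-2\bar X_t)/B)$ and $\exp(\sum_t(\bar X_t/2-X_t)/B)$ have mean at most one. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:var}
Let $\sigma^2(z)=1+\Vb_zV^\star$. Then $\langle d^\pi_x,\sigma^2\rangle\le3H^2$ for every $\pi$ and $x$.
\end{lemma}
\begin{proof}
Write $z_h=(x_h,a_h,h)$. Shifting the index and using $0\le\Pb_{z_h}V^\star\le V^\star_h(x_h)\le H$ gives
\[
\E\sum_h\Vb_{z_h}V^\star\le\E\sum_h\big[V_h^\star(x_h)^2-(\Pb_{z_h}V^\star)^2\big]\le2H\,\E\sum_h\big[V_h^\star(x_h)-\Pb_{z_h}V^\star\big]=2HV_1^\star(x).\qedhere
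\]
\end{proof}

\begin{lemma}\label{lem:par}
The parameters have the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item $n_\ell\ge M$ and $\Gamma\tau_\ell\hJ\le S_1n_\ell\le2\Gamma\tau_\ell\hJ$.
\item $\omega_\ell\lambda_{\ell^+}\le64\iota\gamma$ and $\kappa_\ell=O(\iota\beta/\sqrt{\tau_\ell})=O(\iota)$.
\item $\beta U\ge H\iota$, $\nu_\ell\ge M$, $\lambda_0\ge16\beta U$, and $\lambda_\ell\ge16M\beta U$ for $\ell\ge1$.
\item $\psi_\ell$ is convex and decreasing, $\psi_\ell(n)\ge\min\{8\beta,\lambda_\ell/(2n)\}$, and $\psi_\ell(n)\le k\psi_\ell(kn)$ for $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $\Gamma\tau_\ell J/S_1\ge J/(MS_1)\ge1$. It gives $\omega_\ell\le64\iota\tau_{\ell^+}/\tau_\ell$. Part (b) then follows from $\tau_{\ell^+}^2\le\tau_\ell$ and $\beta^2\le1/M\le\tau_\ell$. For (c), use $\beta U\ge\mu U\ge H\iota$, $U\ge M$, $\gamma\ge16M^{3/2}\beta U$, $\tau_0=1/M$ and $\tau_1=M^{-1/2}$. Part (d) follows from the definition of $\psi_\ell$.
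\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\subsection{Bounds on the Reference Function and the Shaped Rewards}
\begin{lemma}\label{lem:calib}
For one agent, let $U_h$ be the number of its episodes in which $(x_h,h)$ is unsettled. Let $W_h$ be the sum of $(w_h(x_h)-\mu_h)_+$ over its episodes.
\begin{enumerate}[label=(\alph*),nosep]
\item Always, $\sum_hU_h\le U$ and $W_h\le\mu U/2$.
\item With high probability, $|q(z)-Q^\star(z)|\le w(z)$ for all agents, triples and times. Hence also $|v_h(x)-V_h^\star(x)|\le w_h(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $z$ has had $n\ge1$ updates. Let $x_i'$ be the next state in the $i$-th update, and let $v^{(i)},w^{(i)}$ be the values of $v_{h+1}(x_i'),w_{h+1}(x_i')$ that it used. Unrolling \eqref{eq:calib} gives
\begin{align*}
w(z)&=\sum_{i\le n}\theta_n^i\big(w^{(i)}+\sqrt{H^3\iota/i}\big),\\
q(z)-Q^\star(z)&=\sum_{i\le n}\theta_n^i\big(v^{(i)}-V_{h+1}^\star(x_i')\big)+\sum_{i\le n}\theta_n^i\big(V_{h+1}^\star(x_i')-\Pb_zV^\star\big).
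\end{align*}
By Hoeffding's inequality and Lemma~\ref{lem:rate}, the last sum is at most $\sqrt{H^3\iota/n}$ in absolute value, except with probability $2e^{-\iota}$. Take a union bound over the agents, $z$ and $n$. Part (b) holds initially, and follows by induction on time since $\sum_i\theta^i_n/\sqrt i\ge1/\sqrt n$.

For (a), consider a visit to an unsettled pair $(x,h)$, at which the chosen triple $z$ has had $n$ updates. Then $w_h(x)=w(z)$, and $\mu_h=\mu_{h+1}+\mu/H$. Therefore
\[
(w_h(x)-\mu_h)_++\frac\mu H\le H\,\ind[n=0]+\sum_{i\le n}\theta_n^i(w^{(i)}-\mu_{h+1})_++2\sqrt{H^3\iota/n}\;\ind[n\ge1].
\]
Sum over these visits. Each earlier visit receives total weight at most $1+1/H$. Using the Cauchy--Schwarz inequality for the last term, we get
\[
W_h+\frac{\mu U_h}H\le HSA+\Big(1+\frac1H\Big)W_{h+1}+4\sqrt{H^3\iota SAU_h}.
\]
The last term is at most $\mu U_h/(2H)+8H^4SA\iota/\mu$. Hence
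$W_h+\frac{\mu U_h}{2H}\le\frac{9H^4SA\iota}{\mu}+(1+\frac1H)W_{h+1}$. Since $W_{H+1}=0$ and $9e\le25$, iterating gives
\[
W_h+\frac\mu{2H}\sum_{h'\ge h}U_{h'}\le\frac{25H^5SA\iota}\mu=\frac{\mu U}{2H}.\qedhere
\]
\end{proof}

From now on, we work on the event of Lemma~\ref{lem:calib}(b). Define $R_h(x)$ to be the value announced for $(x,h)$ if one is ever announced, and $\rd(V_h^\star(x))$ otherwise. Put $R_{H+1}=0$, and let $\rho$ be the shaped reward of $R$. The function $R$ is random. We will apply to it only statements that hold for all reference functions simultaneously.

\begin{lemma}\label{lem:ref}
We have $|R-V^\star|\le\beta$. Moreover, the following hold for every agent $m$.
\begin{enumerate}[label=(\alph*),nosep]
\item $R_h^m(x)=R_h(x)$ in every episode in which $(x,h)$ is settled for $m$.
\item For each $h$, the sum of $|R_h^m(x_h)-R_h(x_h)|$ over the episodes of $m$ is at most $3\beta U$.
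\item At a settled pair, the action of $\pi^\star$ is a candidate, and every candidate has $|\rho(z)|\le4\beta$. Also, $\rho(z)\le2\beta$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
A settled value is within $\mu$ of $V^\star_h(x)$, so $|R-V^\star|\le\beta/2+\mu\le\beta$.

An unambiguous settled value rounds to $\rd(V_h^\star(x))$. Suppose that $(x,h)$ is settled for $m$ in an episode that precedes any announcement for this pair. Then the value of $m$ is unambiguous, since otherwise $m$ would have called a round. Any later announcement is then also unambiguous, and equals $\rd(V_h^\star(x))$. After an announcement, all agents use it. This proves (a).

At an unsettled pair, $|R_h^m(x)-R_h(x)|\le w_h(x)+3\beta/2$. So the sum in (b) is at most $W_h+(\mu+3\beta/2)U_h\le3\beta U$.

At a settled pair, an optimal action has $q(z)\ge V_h^\star(x)-\mu\ge v_h(x)-2\mu$. A candidate has $Q^\star(z)\ge V_h^\star(x)-4\mu\ge V_h^\star(x)-2\beta$. Finally, $\rho(z)$ is within $2\beta$ of $Q^\star(z)-V^\star_h(x)\le0$ for every $z$. This proves (c).
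\end{proof}

\begin{lemma}\label{lem:est}
Let $\eta_\ell(z)=4\iota\sigma^2(z)/\lambda_\ell$. With high probability, in every episode of every level $\ell$, each candidate satisfies
$|\hat\rho(z)-\rho(z)|\le\eta_\ell(z)+\psi_\ell(\tilde n(z))$.
\end{lemma}
\begin{proof}
Let $x_1',x_2',\dots$ be the next states after $z$, either for one agent or for all agents. By Bernstein's inequality, with high probability for all such sequences and all $n\le\hJ$,
\[
\Big|\sum_{i\le n}\big(V_{h+1}^\star(x_i')-\Pb_zV^\star\big)\Big|\le\sqrt{2n\iota\,\Vb_zV^\star}+H\iota .
\]
Next apply Hoeffding's inequality, with a union bound over the $2^S$ sign vectors. With high probability, $|\sum_{i\le n}(g_{h+1}(x_i')-\Pb_zg)|\le\beta\sqrt{2n(S+\iota)}\le\sqrt{2n\iota}$ for \emph{all} $g$ with $|g|\le\beta$. Taking $g=R-V^\star$ and adding the two bounds gives
\[
\Big|\sum_{i\le n}\big(R_{h+1}(x_i')-\Pb_zR\big)\Big|\le2\sqrt{n\iota\sigma^2(z)}+H\iota .
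\]
The sum $\tilde y(z)$ runs over the first $n=\tilde n(z)$ terms of one of these sequences. For $\ell\ge1$, this is because a refresh polls all agents. By Lemma~\ref{lem:ref}(b), $\tilde y(z)$ differs from $\sum_{i\le n}R_{h+1}(x_i')$ by at most $3\beta U$ if $\ell=0$, and by at most $3M\beta U$ otherwise. By Lemma~\ref{lem:par}(c), this difference plus $H\iota$ is at most $\lambda_\ell/4$. So for $n\ge1$,
\[
\Big|\frac{\tilde y(z)}n-\Pb_zR\Big|\le2\sqrt{\frac{\iota\sigma^2(z)}n}+\frac{\lambda_\ell}{4n}\le\eta_\ell(z)+\frac{\lambda_\ell}{2n}.
\]
By Lemma~\ref{lem:ref}(a) and (c), the same bound holds for $|\hat\rho(z)-\rho(z)|$. This error is also at most $8\beta$, including when $n=0$. Lemma~\ref{lem:par}(d) completes the proof.
\end{proof}

\subsection{Bounds on the Stages and the Bonuses}
Let $\hJ_\ell$ be the number of episodes of level $\ell$. An \emph{interval} is the time from one round to the next, or to the end. A \emph{segment} is the set of episodes played by one copy of UCB-H between restarts.

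\begin{lemma}\label{lem:sched}
With high probability, the following hold for every level $\ell$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every stage of level $\ell$ has at most $2\iota n_\ell$ episodes, and $\hJ_\ell\le2\iota S_1n_\ell\le4\iota\Gamma\tau_\ell\hJ$.
\item Every interval contains at most $3\iota M$ nonempty blocks of level $\ell$.
\item The number $Z_\ell$ of segments of level $\ell$, over all agents, is $O(\iota/(\beta H)^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A given run of $\iota n_\ell$ coins of level $\ell$ produces no call with probability at most $e^{-\iota}$. Take a union bound over the stages, and over the intervals and levels. After the first $n_\ell$ episodes of a stage, the next call from that stage ends it at the end of the slot. So the stage has at most $n_\ell+\iota n_\ell+M\le2\iota n_\ell$ episodes. There are at most $S_1$ stages of each level $\ell<L$, and $\hJ_L\le\hJ\le S_1n_L$. This proves (a). Likewise, an interval has at most $\iota n_\ell+M\le2\iota n_\ell$ episodes of level $\ell$. They form at most $2\iota M$ full blocks and $M$ partial blocks, which proves (b).

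Let $X$ be the number of pairs for which $V_h^\star(x)$ is within $2\mu$ of its grid. Only these pairs can be ambiguous, and each causes at most one round. At most five points of $\mu\mathbb Z$ lie within $2\mu$ of $V_h^\star(x)$. So $X$ is a sum of independent indicators with
\begin{equation}\label{eq:X}
\E[X]\le5SH/D\le5S_1 .
\end{equation}
By Lemma~\ref{lem:mult}, $X\le10S_1+\iota$, and the coins produce at most $2\sum_\ell\hJ_\ell/n_\ell+\iota$ calls. Hence $K=O(\iota LS_1)$. The number of nonempty blocks of level $\ell$ is then at most $MK+M\hJ_\ell/n_\ell=O(\iota LMS_1)$.

Within a block, the surrogate MDP changes only when some $c(z)$ or $n^m(z)$ reaches a power of two, or when a pair is settled. The counts $c$ cause at most $SAH\iota$ changes per block. The other two causes give at most $2SAH\iota$ changes per agent. Thus $Z_\ell=O(\iota^2LMS_1SAH)=O(\iota/(\beta H)^2)$.
\end{proof}

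For episode $t$, let $s_t$ be the initial state, $\ell_t$ the level and $\pi_t$ the policy. A subscript $t$ on $N$, $c$, $b$ or $\tilde n$ denotes the value used in this episode. Define
\[
e_t^-(z)=2\psi_{\ell_t}(N_t(z))\,\ind[\ell_t\ge1],\qquad e_t^+(z)=2\psi_0(\tilde n_t(z))\,\ind[\ell_t=0].
\]
The next lemma is the central step of the analysis.

\begin{lemma}\label{lem:pay}
On the event of Lemma~\ref{lem:sched}, for every initial state $x$ and every triple $z$,
\[
\sum_{t:\,s_t=x}e_t^-(z)\le\sum_{t:\,s_t=x}b_t(z).
\]
\end{lemma}
\begin{proof}
We omit the argument $z$. Since $e_t^-=0$ in stage $0$, it suffices to show that the bonuses of each completed stage $\mathcal T$ of $x$ cover the terms $e_t^-$ of the following stage $\mathcal T'$. Let $\ell$ be the level of $\mathcal T$. Let $\bar N$ be the true count of $z$ at the round that ends $\mathcal T$.

Every block that meets $\mathcal T$ ends by this round. These blocks are disjoint, so together they contain at most $\bar N$ visits to $z$. Each has at most $n_\ell/M$ episodes, and $c_t$ is at most the number of visits in the block of $t$. Therefore
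\[
\sum_{t\in\mathcal T}Mc_t\le n_\ell\bar N\le|\mathcal T|\,\bar N .
\]
Also $N_t\le\bar N$ for $t\in\mathcal T$. So the average of $N_t+M\lfloor c_t\rfloor_2$ over $\mathcal T$ is at most $2\bar N$. Jensen's inequality and Lemma~\ref{lem:par}(d) give
\[
\sum_{t\in\mathcal T}b_t\ge\omega_\ell n_\ell\,\psi_{\ell^+}(2\bar N)\ge16\iota n_{\ell^+}\psi_{\ell^+}(\bar N).
\]
The stage $\mathcal T'$ has level $\ell^+$ and at most $2\iota n_{\ell^+}$ episodes. Public counts never decrease, so \eqref{eq:fresh} gives $N_t\ge\bar N/4$ for $t\in\mathcal T'$. Hence $e_t^-\le8\psi_{\ell^+}(\bar N)$ there, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:collect}
Let $d_t=d^{\pi_t}_{s_t}$. With high probability, $\sum_t\langle d_t,b_t+e_t^+\rangle=O(L\iota^3SAH\gamma)$.
\end{lemma}
\begin{proof}
We first bound the sum over the triples that are actually visited. Fix $z$, a level $\ell$ and an interval. Let $N$ and $\bar N$ be the public and true counts of $z$ at its start, and let $\delta$ be the total number of visits to $z$ during it. Write $\nu=\nu_{\ell^+}$ and $\Lambda=\omega_\ell\lambda_{\ell^+}$.

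Since $\nu\ge M$, we have $2(N+\nu+M\lfloor i\rfloor_2)\ge N+\nu+M(i+1)$ for all $i\ge0$. So the bonus collected at $z$ by a block with $c$ visits is at most
\[
\sum_{i=1}^c\frac{2\Lambda}{N+\nu+Mi}\le\frac{2\Lambda}M\log\Big(1+\frac{Mc}{N+\nu}\Big).
\]
Add empty blocks until there are exactly $3\iota M$. By concavity and \eqref{eq:fresh}, the total over these blocks is at most
\[
6\iota\Lambda\log\Big(1+\frac{\delta}{3\iota(N+\nu)}\Big)\le6\iota\Lambda\log\frac{\bar N+\delta+\nu}{\bar N+\nu}.
\]
Over the intervals, this telescopes to at most $6\iota\Lambda\log(1+\hJ)=O(\iota^3\gamma)$. Summing over $z$ and $\ell$ gives $O(L\iota^3SAH\gamma)$.

At an agent's $i$-th visit to $z$, we have $\lfloor i-1\rfloor_2+\nu_0\ge i/2$, so $e_t^+(z)\le4\lambda_0/i$. These terms sum to $O(MSAH\lambda_0\iota)=O(SAH\gamma\iota)$.

Finally, $b_t+e^+_t$ is determined before episode $t$, and its sum along a trajectory is $O(H\iota)$ by Lemma~\ref{lem:par}(b). Lemma~\ref{lem:mult} passes to conditional means at the cost of a factor $2$ and an additive term $O(H\iota^2)$.
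\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}
We work on the intersection of the events above. Consider an episode $t$ of level $\ell$, and put $d_t^\star=d^{\pi^\star}_{s_t}$. Let $\tilde V_t^\pi$ be the value of $\pi$ from $s_t$ in the surrogate MDP, and let $\zeta_t=\max_\pi\tilde V_t^\pi-\tilde V_t^{\pi_t}$. Let $p_t$ be the probability that $\pi_t$ meets an unsettled pair. Define, for all triples,
\[
f^-=\rho-\eta_\ell-e_t^-+b_t,\qquad f^+=\rho+\eta_\ell+e_t^++b_t .
\]
By \eqref{eq:f} and Lemma~\ref{lem:est}, $f^-\le f\le f^+$ on the candidates. Both $\pi^\star$ and $\pi_t$ play candidates at settled pairs. So each follows the true dynamics in the surrogate MDP until its first unsettled pair.

From that pair on, the surrogate reward is $\kappa_\ell$, and $f^-\le2\beta+16\beta\omega_\ell\le\kappa_\ell$. Hence
\[
\tilde V_t^{\pi^\star}\ge\langle d_t^\star,f^-\rangle .
\]
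For $\pi_t$, the surrogate return from that pair on is at most $\kappa_\ell H$. In the true MDP, the expected sum of $f^+\ge\rho$ from that pair on is at least $-2H$, by \eqref{eq:shape}. Hence
\[
\tilde V_t^{\pi_t}\le\langle d_t,f^+\rangle+(\kappa_\ell+2)Hp_t .
\]
By \eqref{eq:shape}, the regret of the episode equals $\langle d_t^\star-d_t,\rho\rangle$. Since $\tilde V_t^{\pi^\star}-\tilde V_t^{\pi_t}\le\zeta_t$, we obtain
\begin{equation}\label{eq:decomp}
(V_1^\star-V_1^{\pi_t})(s_t)\le\langle d_t^\star,e_t^--b_t\rangle+\langle d_t,b_t+e_t^+\rangle+\langle d_t^\star+d_t,\eta_\ell\rangle+\zeta_t+(\kappa_\ell+2)Hp_t .
\end{equation}
We sum the five terms over $t$.

The first sum is at most $0$ by Lemma~\ref{lem:pay}, because $d_t^\star$ depends on $t$ only through $s_t$. The second is $O(L\iota^3SAH\gamma)$ by Lemma~\ref{lem:collect}. By Lemmas~\ref{lem:var} and~\ref{lem:sched}(a), the third is at most
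\[
\sum_\ell\frac{24\iota H^2\hJ_\ell}{\lambda_\ell}=O\big(L\iota^2H^2\Gamma\hJ/\gamma\big).
\]

For the fourth, condition on the past at the first episode of a segment. The surrogate MDP is then fixed. The rest of the system affects this copy of UCB-H only through the initial states and the time at which the segment ends. Extend the segment fictitiously to $J$ episodes. Apply Lemma~\ref{lem:ucbh}, with a union bound over the first episode and over $k\le J$. With high probability, every segment of level $\ell$ and length $k$ contributes $O(\kappa_\ell\sqrt{H^5SAk\iota})$. By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:par}(b) and~\ref{lem:sched},
\[
\sum_t\zeta_t=\sum_\ell O\Big(\kappa_\ell\sqrt{H^5SA\iota Z_\ell\hJ_\ell}\Big)=O\Big(L\iota^{5/2}\sqrt{H^3SA\Gamma\hJ}\Big).
\]

For the fifth, at most $MU$ episodes meet an unsettled pair, by Lemma~\ref{lem:calib}(a). Lemma~\ref{lem:mult} gives $\sum_tp_t\le2MU+2\iota$ with high probability. So this sum is $O(\iota HMU)$.

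Substituting the value of $\gamma$ yields
\[
\Reg(T)=O\Big(L\iota^{5/2}\sqrt{H^3SA\Gamma\hJ}\Big)+\tilde O\Big(HMU\big(1+SA\sqrt M\beta\big)\Big).
\]
Here $H\hJ=MT$, $\sqrt\Gamma=M^{2^{-L-1}}$, $SA\sqrt M\beta\le\sqrt{SA/S_1}$ and $U=\tilde O(MH^{11}S^4A^2/S_1)$. This is the stated bound. \qed

\section{Proof of Theorem~\ref{thm:comm}}\label{app:comm}
A stage of level $\ell$ consists of at most $n_\ell$ episodes, a geometric waiting time of mean $n_\ell$, and the remainder of one slot. Its expected length is thus at most $2n_\ell+M\le3n_\ell$. So the expected number of calls produced by the coins is $\sum_\ell\E[\hJ_\ell]/n_\ell\le3S_1L+S_1$.

There are always at most $SH$ announcements. There are at most $X$ of them on the event of Lemma~\ref{lem:calib}(b), which fails with probability at most $1/(SH)$. By \eqref{eq:X}, their expected number is at most $5S_1+1$. Including the initial round,
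\[
\E[K]\le3S_1L+6S_1+2\le11S_1L .
\]

The shifts and the announcements cost $O(MSH)$ scalars. Each call produced by a coin costs $O(M)$, as do the control messages of each round. Reports and refreshes more than double the corresponding count, and occur at most once per round for each agent and triple. So each agent reports each $z$ at most $\min\{K,1+\log_2\hJ\}$ times, and the same bound holds for the refreshes of $z$. A report costs $O(1)$ scalars and a refresh costs $O(M)$. Taking expectations, and using $L=O(\log(2M))$, gives the stated cost.

Every reference value is an integer multiple of $\mu$ of absolute value at most $H+1$. All messages can therefore be written as integers of $O(\iota)$ bits. Each agent stores $O(1)$ tables of size $O(HSA)$ per level. The server needs only the sum of the reported counts, so it stores $O(1)$ such tables. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}
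\subsection{The Hard Instances}
The construction adapts the standard one with two absorbing states \citep{jin18,domingues21}. For an integer $1\le S'\le S-2$, put
\[
g=\Big\lfloor\frac{S-2}{S'}\Big\rfloor,\qquad B=L\Big\lfloor\frac{H-1}{2L}\Big\rfloor,\qquad H'=H-1-B,\qquad C=gB .
\]
Then $S'g\ge S/6$, $B\ge H/6$ and $H'\ge H/3$. From step $2$ on, two states, \emph{good} and \emph{bad}, are absorbing. The good state has reward $1$ in the last $H'$ steps, and all other rewards are $0$.

We use $S'$ initial states, and give each its own group of $g$ non-absorbing states. At step $1$, every action leads to a uniform state of the group. A \emph{cell} of an initial state is a pair $c=(x,h)$ with $x$ in its group and $2\le h\le B+1$. At this cell, the episode \emph{exits} with probability $1/(B+2-h)$, and otherwise stays at $x$. The exit cell is thus uniform over the $C$ cells, whatever the actions.

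Each cell has a hidden action $I_c$ and a gap $\Delta_c\le1/4$. An exit under action $a$ leads to the good state with probability $\frac12+\Delta_c\ind[a=I_c]$, and to the bad state otherwise. The regret of a policy $\pi$ in one episode is therefore
\begin{equation}\label{eq:cell}
\frac{H'}C\sum_c\Delta_c\big(1-\pi(I_c\mid c)\big),
\end{equation}
where the sum is over the cells of the initial state. We draw the hidden actions independently at random. All expectations below include this draw, so the resulting bounds hold for some fixed MDP.

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $S'=\min\{S_1,S-2\}\ge S_1/3$, and let each $I_c$ be uniform on $\mathcal A$. The adversary presents the $S'$ initial states one after another, each to all agents for a \emph{period} of $n=\lfloor J/S'\rfloor$ slots. Any remaining slots repeat the last state. Note that $n\ge J/(2S')\ge4MAC$.

Define $\tau_\ell$ and $\Gamma$ as in Section~\ref{sec:alg}. Then $\tau_{\ell-1}=\tau_\ell^2$ and $1/M\le\tau_\ell\le1/2$. Split the cells of each initial state into $L$ equal classes, and give class $\ell\in[L]$ the gap
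\[
\Delta_\ell=\frac18\sqrt{\frac{CA}{Mn\Gamma\tau_{\ell-1}}}\le\frac14 .
\]
Let $j_\ell=\lfloor n\Gamma\tau_\ell\rfloor$. \emph{Window} $\ell\in[L]$ of a period consists of its slots $j_{\ell-1}+1,\dots,j_\ell$. Its length is at least $n\Gamma\tau_\ell/2-1\ge n\Gamma\tau_\ell/4$. There are $S'L$ disjoint windows.

\textbf{Step 1: a window without communication.} Fix a period and a window $\ell$. Let $G\in[0,1]$ be the average of $1-\pi^{m,j}(I_c\mid c)$ over the agents, the slots of the window, and the cells of class $\ell$ of the current initial state.

Define a \emph{silent run} with the same randomness as the real run. It agrees with the real run until the window starts. During the window, each agent acts as if no one had called a round. An agent that would itself call a round switches to a fixed policy. Let $G'$ be the same average in the silent run. Let $F$ be the event that, in the real run, a round follows some slot of the window. The two runs agree on the window outside $F$, so $G\ge G'-\ind[F]$.

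\textbf{Step 2: the silent run makes mistakes.} Fix an agent, a slot of the window and a cell $c$ of class $\ell$. Condition on all hidden actions other than $I_c$. In the silent run, the agent's policy $\pi$ is a function of the algorithm's random seeds, all data from before the window, and the agent's own data in the window. The number of episodes from the current initial state in these data is at most
\[
Mj_{\ell-1}+j_\ell\le2Mn\Gamma\tau_{\ell-1}.
\]
Each of them exits at $c$ with probability $1/C$.

Let $P_a$ be the law of the seeds and these data when $I_c=a$. Let $P_0$ be the law when the gap of $c$ is zero. An exit at $c$ under action $a$ contributes $-\frac12\log(1-4\Delta_\ell^2)\le4\Delta_\ell^2$ to $\mathrm{KL}(P_0\|P_a)$, and nothing else contributes. By the chain rule,
\[
\sum_a\mathrm{KL}(P_0\|P_a)\le4\Delta_\ell^2\cdot\frac{2Mn\Gamma\tau_{\ell-1}}C=\frac A8 .
\]
Pinsker's and Jensen's inequalities give $\frac1A\sum_a\E_{P_a}[\pi(a\mid c)]\le\frac1A+\frac14\le\frac34$. Hence $\E[G']\ge1/4$, and $\E[G]\ge1/4-\Pr(F)$.

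\textbf{Step 3: summing over the windows.} By \eqref{eq:cell}, the regret in the window is at least
\[
M\cdot\frac{n\Gamma\tau_\ell}4\cdot\frac{H'\Delta_\ell}L\,G=\frac{H'}{32L}\sqrt{CAMn\Gamma}\;G .
\]
The probabilities $\Pr(F)$ of the $S'L$ windows sum to at most $\E[K]\le S'L/8$. Therefore
\[
\E[\Reg(T)]\ge\frac{H'}{256}\sqrt{(S'g)\,B\,(S'n)\,AM\Gamma}\ge\frac{\sqrt{\Gamma H^3SAMJ}}{768\sqrt{72}}\ge10^{-4}M^{2^{-L-1}}\sqrt{H^2SAMT}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bits}}
Take $S'=L=1$, so that $SH/18\le C\le SH$. Let each $I_c$ be uniform on two fixed actions, and give every cell the gap $\Delta=\sqrt{C/(40J)}\le1/4$. All entropies and mutual informations below are conditional on the algorithm's random seeds.

Let $\bar b_m$ be the expected number of bits that agent $m$ receives. Encode each bit by its value, its slot and a flag marking the end of a message, and close the list with a stop symbol. This is a prefix-free code over at most $9J$ symbols. So the received messages, including their timing, have entropy at most $(1+\bar b_m)\log(9J)$.

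Given the agent's past, one of its episodes carries at most $4\Delta^2$ nats of information about $(I_c)_c$. Indeed, $4\Delta^2$ bounds the divergence of its law from the law with all gaps zero. By the chain rule, the information in everything that the agent observes is at most
\[
(1+\bar b_m)\log(9J)+4J\Delta^2=(1+\bar b_m)\log(9J)+C/10 .
\]
Suppose that $(1+\bar b_m)\log(9J)\le C/40$. The $I_c$ are independent, so the information about a single $I_c$ is at most $1/8$ on average over $c$. By Pinsker's and Jensen's inequalities, $\frac1C\sum_c\E[\pi^{m,j}(I_c\mid c)]\le3/4$ in every slot. By \eqref{eq:cell}, this agent has expected regret at least $JH'\Delta/4=\Omega(\sqrt{H^2ST})$.

The assumed bound on the total regret is $c_0M\sqrt{H^2ST}$. For small $c_0$, at most half of the agents can therefore satisfy the supposition. Each of the others has $\bar b_m\ge SH/(720\log(9J))-1$. \qed

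\end{document}
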